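\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{hypothesis}[lemma]{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cM{\mathcal M}
\def\eps{\varepsilon}
\def\dd{\,{\rm d}}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimal portfolio choice with path dependent labor income and nonlinear benchmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the life-cycle portfolio problem of an agent with power utility whose labor income has a delayed drift and is benchmarked against the income distribution of her peers. Djehiche, Gozzi, Zanco and Zanella solved it when the benchmark is the mean and left nonlinear benchmarks open. Under Merton's usual condition and two conditions that make the human capital finite, we find the value function and the unique optimal feedback explicitly. The result covers every Wasserstein-Lipschitz benchmark. For positive, noisy, mean reverting incomes with a nonnegative delay kernel, it also covers the truncated average and a class of rank averages that contains the median, all quantiles and the trimmed means.

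For these rank averages we determine the growth rate of the benchmark. We deduce a necessary and sufficient condition on the coefficients for the human capital to be finite, critical cases included.
\end{abstract}

\tableofcontents

\section{Introduction}
An agent invests, consumes and buys life insurance, and may borrow against her future wages. Wages respond to shocks with a delay and are pulled towards a reference level computed from the wages of comparable workers. For a large population this leads to the equation
\begin{equation}\label{intro}
{\rm d}y(t)=\Big[\epsilon\big(y(t)-b(\operatorname{law}y(t))\big)+\mu_yy(t)+\int_{-d}^0\phi(s)y(t+s)\dd s\Big]{\rm d}t+y(t)\sigma_y\cdot{\rm d}Z(t).
\end{equation}
For $\epsilon=0$ the portfolio problem was solved by Biffis, Gozzi and Prosdocimi \cite{BGP}, who built on the model of \cite{DL} and the pricing formula of \cite{BGPZ}. Measure-valued and uncertain kernels are treated in \cite{BGZ}, and a finite retirement date in \cite{BBGZ}.

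The benchmark was introduced by Djehiche, Gozzi, Zanco and Zanella \cite{DGZZ}. They name three benchmarks used in practice: the mean, the median, and the average truncated at a level $\ell$. Their main result \cite[Theorem 6.1]{DGZZ} concerns the mean, which solves a closed linear delay equation and can be added to the state. They regard an explicit solution for general $b$ as out of reach, and we know of no later solution.

In this paper we solve the problem for a class containing all three benchmarks. The median and the truncated average are treated in the regime of positive incomes: $\epsilon<0$, $\phi\ge0$, $\sigma_y\neq0$ and positive data. Lipschitz benchmarks need no sign conditions. The peers may start from a distribution $m$ of wage histories that differs from the agent's own history. When the two finiteness conditions \eqref{H} below hold, the law of the population enters the solution through one number,
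\[
U(m)=\int_0^\infty e^{-(r+\delta)t}\beta_m(t)\dd t ,
\]
where $\beta_m$ is the path of the benchmark and $\delta$ is the mortality rate. This reduction is elementary. The substantial questions are whether $\beta_m$ is well defined and when $U(m)$ is finite.

The first question is delicate because the median and the truncated average are discontinuous for the Wasserstein distances. Diffusions with quantile dependent coefficients were studied in \cite{CKL}. Uniqueness was proved in \cite{Ko} under uniform ellipticity, and in \cite{HKZ} under a weak H\"ormander condition and for a positive $C^1$ initial density; see also \cite{DZ} for one-dimensional equations with H\"older diffusion. Here the equation has a delay, the noise vanishes at zero, and the initial law may have atoms and gaps. We use monotonicity and homogeneity in place of density estimates.

The second question is a nonlinear renewal problem. Let $\Phi$ be the response of an individual wage to a unit raise, with the benchmark held fixed. For a rank average $b$, in the regime of positive incomes, we prove that $U(m)<\infty$ if and only if
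\begin{equation}\label{crit}
b\Big(\operatorname{law}\Big(|\epsilon|\int_0^\infty e^{-(r+\delta)t}\Phi(t)\dd t\Big)\Big)<1 .
\end{equation}
For the mean, \eqref{crit} is one of the inequalities used in \cite{DGZZ}. For the median it can hold when that inequality fails. With mean benchmark and no delay, \eqref{intro} is the model of Bouchaud and M\'ezard \cite{BM}, and the variable in \eqref{crit} is inverse gamma, like their stationary wealth.

The paper is organized as follows.
\begin{itemize}
\item Section \ref{s2} states the problem and the assumptions.
\item Section \ref{s3} proves well-posedness of the income equation and obtains it as a limit of finite populations.
\item Section \ref{s4} computes the human capital, and Section \ref{s5} decides when it is finite.
\item Section \ref{s6} gives an explicit solution of the HJB equation and proves optimality.
\item Section \ref{s7} collects the main result (Theorem \ref{main}) and compares the median with the mean. Three technical proofs are in the Appendix.
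\end{itemize}

\section{Problem formulation}\label{s2}
We use the pre-death formulation of \cite{BGP,DGZZ}. Let $Z$ be an $n$-dimensional Brownian motion with augmented filtration $(\cF_t)$. The market has interest rate $r$, drift $\mu\in\R^n$ and invertible volatility matrix $\sigma$. The mortality rate is $\delta>0$. Put
\[
\bar r=r+\delta,\qquad \kappa=\sigma^{-1}(\mu-r\mathbf 1),\qquad \xi(t)=e^{-(\bar r+|\kappa|^2/2)t-\kappa\cdot Z(t)} .
\]
Fix $\epsilon,\mu_y\in\R$, $\sigma_y\in\R^n$, $d>0$ and $\phi\in L^2(-d,0)$, extended by zero to $\R$. Wage histories are points $x=(x_0,x_1)$ of $\cM_2=\R\times L^2(-d,0)$. For a locally bounded Borel function $\beta$ consider the linear equation
\begin{equation}\label{lin}
\begin{cases}
{\rm d}y(t)=\big[(\epsilon+\mu_y)y(t)-\epsilon\beta(t)+\int_{-d}^0\phi(s)y(t+s)\dd s\big]{\rm d}t+y(t)\sigma_y\cdot{\rm d}Z(t),\\
y(0)=x_0,\qquad y=x_1\text{ on }[-d,0).
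\end{cases}
\end{equation}

Let $m$ be a law on $\cM_2$ with finite first moment. Let $X=(X_0,X_1)$ have law $m$ and be independent of $Z$. We write $z^\beta$ for the solution of \eqref{lin} started from $X$, and $b(A)$ for $b(\operatorname{law}A)$. The income of a typical peer is a continuous process $z$, with $\E|z(t)|$ locally bounded, such that
\begin{equation}\label{mv}
z=z^{\beta},\qquad \beta(t)=b(z(t))\quad(t\ge0).
\end{equation}
We denote this $\beta$ by $\beta_m$. The agent's income $y$ solves \eqref{lin} with $\beta=\beta_m$ and her own history $x$. If $m$ is the Dirac mass at $x$, then $y=z$ and we recover \eqref{intro}.

Let $q_A(p)=\inf\{a:\P(A\le a)\ge p\}$. We consider three types of benchmark.
\begin{itemize}
\item[(L)] \emph{Lipschitz:} $|b(A)-b(A')|\le L_b\,\E|A-A'|$ for all integrable $A,A'$.
\item[(T)] \emph{Truncated average:} $b(A)=\E[A\mathbf 1_{\{A\ge\ell\}}]$, where $\ell>0$.
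\item[(R)] \emph{Rank average:} $b(A)=b_\alpha(A):=\int_{(0,1)}q_A(p)\,\alpha({\rm d}p)$. Here $\alpha$ is a nonzero finite measure, and for some $0<p_0<p_1<1$ it is a constant multiple of Lebesgue measure, possibly zero, on each of $(0,p_0)$ and $(p_1,1)$.
\end{itemize}
Type (R) contains the mean, every quantile, trimmed and winsorized means, and the average wage of the top or bottom fraction of the population.

The next two assumptions are in force throughout.

\begin{hypothesis}\label{hb}
Either $b$ is of type {\rm(L)}, or $b$ is of type {\rm(T)} or {\rm(R)} and
\begin{equation}\label{P}
\epsilon<0,\quad\phi\ge0,\quad\sigma_y\ne0,\quad x_0>0,\ x_1\ge0,\quad X_0>0,\ X_1\ge0\text{ a.s.},\quad\E[1/X_0]<\infty .
\end{equation}
\end{hypothesis}
A benchmark such as the mean belongs to two types. ``Case (T)'' and ``case (R)'' always include \eqref{P}.

\begin{hypothesis}\label{hg}
We have $\rho,k>0$, $\gamma\in(0,1)\cup(1,\infty)$, and
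\[
\frac1\nu:=\frac1\gamma\Big[\rho+\delta-(1-\gamma)\Big(\bar r+\frac{|\kappa|^2}{2\gamma}\Big)\Big]>0 .
\]
\end{hypothesis}

A strategy consists of predictable consumption $c\ge0$, bequest target $B\ge0$ and risky holdings $\theta\in\R^n$, with $\int_0^T(c+B+|\theta|^2)\dd t<\infty$ a.s.\ for all $T$. Wealth follows
\[
{\rm d}W=(\bar rW+y-c-\delta B)\dd t+\sigma^\top\theta\cdot({\rm d}Z+\kappa\dd t),\qquad W(0)=w\in\R .
\]
The strategy is admissible if $W(t)+HC(t)\ge0$ for all $t$, where
\[
HC(t)=\xi(t)^{-1}\E\Big[\int_t^\infty\xi(s)y(s)\dd s\,\Big|\,\cF_t\Big]
\]
is the human capital. The value $V(w,x,m)$ is the supremum over admissible strategies of
\[
J=\E\int_0^\infty e^{-(\rho+\delta)t}\mathfrak u(c(t),B(t))\dd t,\qquad \mathfrak u(c,B)=\frac{c^{1-\gamma}+\delta(kB)^{1-\gamma}}{1-\gamma}.
\]

\section{The labor income equation}\label{s3}
\subsection{The linear equation}
Set
\begin{gather*}
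\cE(t)=e^{(\epsilon+\mu_y-|\sigma_y|^2/2)t+\sigma_y\cdot Z(t)},\qquad\cE(t,s)=\frac{\cE(t)}{\cE(s)},\qquad\psi_x(t)=\int_{-d}^0\phi(v-t)x_1(v)\dd v,\\
\Phi(t,s)=\cE(t,s)\sum_{j\ge0}\ \int_{s<v_1<u_1<\dots<v_j<u_j<t}\ \prod_{i=1}^j\frac{\phi(v_i-u_i)}{\cE(u_i,v_i)}\dd v\dd u,\qquad \Phi(t)=\Phi(t,0).
\end{gather*}
The term $j=0$ of the sum is $1$. Note that $|\psi_x|\le\|\phi\|_2\|x_1\|_2\mathbf 1_{[0,d]}$ on $[0,\infty)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{rep}
The function $\Phi(t,s)$ is jointly continuous in $(t,s)$ and in the path of $Z$. On $\{0\le s\le t\le T\}$ it is bounded on bounded sets of paths, and its supremum has all moments. The solution of \eqref{lin} is
\begin{equation}\label{voc}
y(t)=x_0\Phi(t)+\int_0^t\Phi(t,s)\,[\psi_x(s)-\epsilon\beta(s)]\dd s .
\end{equation}
If $\phi\ge0$, then $\Phi(t,s)\ge\cE(t,s)$ and $\Phi(t)\ge\Phi(t,s)\cE(s)$. Finally, for each $t$,
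\begin{equation}\label{ren}
z^\beta(t)\overset{\rm law}{=}I(t)-\epsilon\int_0^t\Phi(s)\beta(t-s)\dd s,\qquad I(t):=X_0\Phi(t)+\int_0^t\Phi(s)\psi_X(t-s)\dd s .
\end{equation}
\end{lemma}

We regard $b$ as a function on integrable laws, with the Wasserstein distance $\mathcal W_1$. In all three cases it is Borel and $|b(A)|\le C(1+\E|A|)$.

A rank average is monotone, positively homogeneous, and continuous along increasing sequences of nonnegative variables. It is also lower semicontinuous, and it is continuous at every law whose support is an interval. Indeed, the contributions of $(0,p_0)$ and $(p_1,1)$ are Lipschitz, because $\int_0^1|q_A-q_{A'}|\dd p\le\E|A-A'|$. On $[p_0,p_1]$ the quantiles are locally bounded and lower semicontinuous functions of the law, and they are continuous at a law with connected support.

\begin{lemma}\label{cont}
In cases {\rm(T)} and {\rm(R)}, if $\beta\ge0$ and $t>0$, then $b$ is continuous at the law of $z^\beta(t)$.
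\end{lemma}
\begin{proof}
Given $X$, the variable $z^\beta(t)$ is a continuous function of the path. It is unbounded above, since it dominates $X_0\cE(t)$. The path space is connected and Wiener measure has full support. Hence the conditional support is a half-line, and so is the unconditional one. This settles case (R).

Moreover $z^\beta(t)$ is strictly increasing in $a$ when $Z(s)$ is replaced by $Z(s)+as\sigma_y$. Conditioning on the component of $Z$ independent of $\sigma_y\cdot Z(t)$ shows that $z^\beta(t)$ has no atoms. This settles case (T).
\end{proof}

\subsection{Existence and uniqueness}
\begin{theorem}\label{wp}
Equation \eqref{mv} has a unique solution. The function $\beta_m$ is continuous on $(0,\infty)$, and it is nonnegative in cases {\rm(T)} and {\rm(R)}.
\end{theorem}
Case (L) is classical. Case (T) uses the standard entropy argument (see e.g.\ \cite{La}). Step 3 of case (R) adapts Krasnosel'skii's scaling argument for concave operators \cite{Kr}.

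\begin{proof}
Solutions correspond to locally bounded fixed points of $F\beta(t)=b(z^\beta(t))$. We work on $[0,T]$. By \eqref{voc}, the map $t\mapsto z^\beta(t)$ is continuous in $L^1$ and
\begin{equation}\label{growth}
|F\beta(t)|\le C\Big(1+\int_0^t|\beta(s)|\dd s\Big).
\end{equation}
So $F\beta$ is continuous in case (L). In the other cases it is continuous on $(0,T]$ when $\beta\ge0$, by Lemma \ref{cont}.

\smallskip\noindent\emph{Case} (L). We have $|F\beta-F\beta'|(t)\le C\int_0^t|\beta-\beta'|$, and Picard iteration applies.

\smallskip\noindent\emph{Case} (T). Since $b\ge0$, only $\beta,\beta'\ge0$ matter. Write $b(A)=\E(A-\ell)^++\ell\,\P(A\ge\ell)$. The first term is Lipschitz. For the second, freeze the value of $X$ and let $\tau$ be the first time at which $z^\beta\le1/N$. The Girsanov transformation with the bounded drift
\[
\upsilon=\mathbf 1_{[0,\tau)}\,\frac{|\epsilon|(\beta'-\beta)}{|\sigma_y|^2z^\beta}\,\sigma_y
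\]
turns the equation of $z^\beta$, up to time $\tau$, into that of $z^{\beta'}$. As $z^\beta\ge X_0\cE$, the relative entropy of $\P$ with respect to the new measure on $\cF_t$ is
\[
\tfrac12\E\int_0^t|\upsilon|^2\dd s\le CX_0^{-2}\int_0^t|\beta-\beta'|^2\dd s .
\]
Apply Pinsker's inequality and let $N\to\infty$, using that both solutions are positive and continuous. Then integrate over $X$, using $\E[1/X_0]<\infty$. We obtain $|F\beta-F\beta'|^2(t)\le C\int_0^t|\beta-\beta'|^2$, and Picard iteration applies again.

\smallskip\noindent\emph{Case} (R). \emph{Step 1: a minimal solution.} Every fixed point $\beta'$ is nonnegative. Otherwise, at $t_0=\inf\{t:\beta'(t)<0\}$ we would have $z^{\beta'}(t_0)>0$. Lower semicontinuity would then give $\beta'>0$ near $t_0$, a contradiction.

The iterates $F^j0$ increase, and they are bounded by $Ce^{Ct}$ by \eqref{growth}. Their limit $\beta$ is a fixed point, and it lies below every other fixed point $\beta'$. Also $\beta\ge b(X_0\min_{[0,T]}\cE)>0$. Write $z=z^\beta$ and $z'=z^{\beta'}$, so that $z\le z'$.

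\emph{Step 2: $\beta'(t)-\beta(t)\to0$ as $t\to0$.} Since $\E[z'(t)-z(t)]\le Ct$, it suffices to show that $q_{z'(t)}-q_{z(t)}\to0$ uniformly on $[p_0,p_1]$. For such $p$ and for $t\le1\wedge T$, the number $q=q_{z(t)}(p)$ stays in a compact subset of $(0,\infty)$.

Fix $\eps>0$, and fix $D$ such that $H=\{X_0\ge1/D,\ |X|\le D\}$ has positive probability. Since $\log\cE(t)$ is Gaussian with variance $|\sigma_y|^2t$, the event $H_t=H\cap\{q<X_0\cE(t)\le q+\eps\}$ satisfies
\[
\P(H_t)\ge c_0e^{-C/t},
\]
with $c_0,C>0$ independent of $p$ and $t$. By the reflection principle there is $D'$ such that $\Omega_t=\{\max_{s\le t}|\sigma_y\cdot Z(s)|\le D'\}$ satisfies $\P(\Omega_t^c)\le c_0e^{-C/t}$ for all $t\le1$.

By \eqref{voc} and the series for $\Phi$, we have $z'(t)-z(t)\le C't$ on $\Omega_t$, and $0\le z(t)-X_0\cE(t)\le C't$ on $\Omega_t\cap H$. So, once $2C't\le\eps$,
\[
\{z'(t)\le q+2\eps\}\supset\Omega_t\cap\big(\{z(t)\le q\}\cup H_t\big).
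\]
The union is disjoint, so this event has probability at least $p$. Hence $q_{z'(t)}(p)\le q+2\eps$.

\emph{Step 3: uniqueness.} By Step 2, the ratio $\beta'/\beta$ is continuous on $[0,T]$ and equals $1$ at $0$. Suppose its maximum $\Lambda$ exceeds $1$ and is attained at $t>0$. Since $X_0\Phi(t)>0$, formula \eqref{voc} gives $z'(t)<\Lambda z(t)$ for every path.

Fix $p\in(0,1)$ and let $q=q_{\Lambda z(t)}(p)$. For a set of values of $X$ of positive probability, the closed set of paths $\{\Lambda z(t)\le q\}$ is nonempty. The closed set $\{z'(t)\ge q\}$ is also nonempty, and the two sets are disjoint. By connectedness, the open set $\{z'(t)<q<\Lambda z(t)\}$ is nonempty, so it has positive Wiener measure. Therefore
\[
\P(z'(t)<q)>\P(\Lambda z(t)\le q)\ge p,
\]
which gives $q_{z'(t)}(p)<\Lambda q_{z(t)}(p)$. Integrating against $\alpha$ yields $\beta'(t)<\Lambda\beta(t)$, a contradiction.
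\end{proof}

Let $m_t$ be the law of $(z(t),z(t+\cdot))$ in $\cM_2$. It has a finite first moment. In cases (T) and (R) it inherits \eqref{P}, because $z(t)\ge X_0\cE(t)$. Uniqueness gives the flow property
\begin{equation}\label{flow}
\beta_{m_t}(s)=\beta_m(t+s).
\end{equation}

\subsection{Finite populations}
Let $(X^i,Z^i)$ be independent copies of $(X,Z)$. Suppose $z_1^N,\dots,z_N^N$ are continuous solutions of \eqref{lin} with data $(X^i,Z^i)$ and with $\beta$ replaced by
\[
\beta^N(t)=b\Big(\frac1N\sum_{i\le N}\delta_{z^N_i(t)}\Big).
\]
In cases (L) and (R) this system has Lipschitz coefficients, so it has a unique solution. In case (R) the solution is positive by \eqref{voc}. In case (T) we assume that solutions are given.

\begin{proposition}
Almost surely, $\beta^N(t)\to\beta_m(t)$ for every $t>0$.
\end{proposition}
\begin{proof}
Formula \eqref{voc} also holds for adapted $\beta$. It expresses $z_i^N$ through $\beta^N$ and the pair $\Theta_i=(z_i^0,\Phi_i)$, where $z^0_i$ is the solution with $\beta=0$. On $[0,T]$ the $\Theta_i$ are i.i.d.\ integrable elements of a separable Banach space of continuous functions. So their empirical law converges a.s.\ in $\mathcal W_1$. Fix an outcome for which it does.

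As in \eqref{growth}, Gronwall's lemma bounds $\beta^N$ uniformly in $N$. Take a subsequence converging weakly$^*$ in $L^\infty(0,T)$ to some $\beta^\infty$, which is nonnegative in cases (T) and (R). For fixed $t$, the linear maps $\Theta\mapsto z^0(t)-\epsilon\int_0^t\Phi(t,s)\beta^N(s)\dd s$ have bounded norms and converge pointwise. Hence the empirical law of the $z_i^N(t)$ converges in $\mathcal W_1$ to the law of $z^{\beta^\infty}(t)$.

By Lemma \ref{cont}, or by the Lipschitz property, $\beta^N(t)\to F\beta^\infty(t)$ for $t>0$. Thus $\beta^\infty=F\beta^\infty$ a.e., and Theorem \ref{wp} gives $F\beta^\infty=\beta_m$. The limit does not depend on the subsequence.
\end{proof}

\section{Reformulation of the constraint}\label{s4}
For $\lambda\in\R$ put
\[
K(\lambda)=\lambda-\epsilon-\mu_y-\int_{-d}^0e^{\lambda s}\phi(s)\dd s,\qquad G_\lambda(s)=\int_{-d}^se^{-\lambda(s-v)}\phi(v)\dd v .
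\]
The weight $G_\lambda$ comes from \cite{BGPZ}. In the notation of \cite{DGZZ}, let
\[
K_1=K(\bar r)+\sigma_y\cdot\kappa,\qquad K_2=K(\bar r)+\epsilon,
\]
and, if $K_1\ne0$, let $g_\infty=1/K_1$ and $h_\infty=g_\infty G_{\bar r}$. A tilde on $K$, $K_1$ or $K_2$ means that $\phi$ is replaced by $|\phi|$.

For a solution $y$ of \eqref{lin} define $L_\lambda(t)=y(t)+\int_{-d}^0G_\lambda(s)y(t+s)\dd s$. Since $G_\lambda'=\phi-\lambda G_\lambda$ and $G_\lambda(-d)=0$, differentiating $\int_{t-d}^tG_\lambda(v-t)y(v)\dd v$ gives
\begin{equation}\label{dL}
{\rm d}L_\lambda=\big[\lambda L_\lambda-K(\lambda)y-\epsilon\beta\big]\dd t+y\,\sigma_y\cdot{\rm d}Z .
\end{equation}

\begin{theorem}\label{hc}
Let $y$ solve \eqref{lin}. Assume
\begin{equation}\label{H}
\widetilde K_1>0\qquad\text{and}\qquad\int_0^\infty e^{-\bar rt}|\beta(t)|\dd t<\infty .
\end{equation}
Then $\E\int_0^\infty\xi|y|\dd t<\infty$ and
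\begin{equation}\label{HC}
HC(t)=g_\infty y(t)+\langle h_\infty,y(t+\cdot)\rangle-\epsilon g_\infty\int_t^\infty e^{-\bar r(s-t)}\beta(s)\dd s .
\end{equation}
Conversely, if \eqref{P} holds, $\beta\ge0$ and $HC(0)<\infty$, then \eqref{H} holds.
\end{theorem}
\begin{proof}
Write $L=L_{\bar r}$. By \eqref{dL}, It\^o's formula and the moment bounds of Lemma \ref{rep}, for $t\le T$,
\begin{equation}\label{id}
\xi(t)L(t)=\E\Big[\xi(T)L(T)+\int_t^T\xi(s)\big(K_1y(s)+\epsilon\beta(s)\big)\dd s\,\Big|\,\cF_t\Big].
\end{equation}
For $T\ge d$ and $s\in[-d,0]$ we have $\E[\xi(T)|y(T+s)|]=e^{\bar rs}\E[\xi(T+s)|y(T+s)|]$. Therefore
\begin{equation}\label{tv}
\E\int_0^\infty\xi|y|\dd t<\infty\quad\Longrightarrow\quad\liminf_{T\to\infty}\E[\xi(T)|L(T)|]=0 .
\end{equation}

Assume \eqref{H}. Let $\bar y$ solve \eqref{lin} with $\phi$, $x_0$, $x_1$ and the forcing term $-\epsilon\beta$ replaced by their absolute values. Then $|y|\le\bar y$ by \eqref{voc}. Identity \eqref{id} for $\bar y$, whose boundary term is nonnegative, gives
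\[
\widetilde K_1\,\E\int_0^T\xi\bar y\dd t\le C+|\epsilon|\int_0^Te^{-\bar rt}|\beta(t)|\dd t .
\]
So \eqref{tv} applies. Let $T\to\infty$ in \eqref{id} along a suitable sequence. Since $K_1\ge\widetilde K_1>0$, we obtain \eqref{HC}.

For the converse, $y$ is positive and \eqref{tv} applies. Identity \eqref{id} then gives
\[
K_1\,HC(0)=L(0)+|\epsilon|\int_0^\infty e^{-\bar rt}\beta(t)\dd t .
\]
As $L(0)>0$, the integral is finite and $\widetilde K_1=K_1>0$.
\end{proof}

For $\beta=\beta_m$, the integral in \eqref{HC} equals $U(m_t)$ by \eqref{flow}.

\begin{remark}\label{lip}
In case {\rm(L)}, the second condition in \eqref{H} holds for every $m$ if $\bar r>0$ and $\widetilde K(\bar r)>L_b|\epsilon|$. Indeed, let $\bar z\ge|z|$ be the majorant constructed as in the proof above. Taking expectations in \eqref{dL} gives
\[
\widetilde K(\bar r)\int_0^Te^{-\bar rt}\,\E\bar z(t)\dd t\le C+|\epsilon|\int_0^Te^{-\bar rt}|\beta_m(t)|\dd t,
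\]
while $|\beta_m|\le|b(0)|+L_b\E\bar z$.
\end{remark}

\section{When the human capital is finite}\label{s5}
In this section we are in case (T) or (R). In case (R) we set $\ell=0$. In case (T) we let $\alpha$ be Lebesgue measure. In both cases $|b-b_\alpha|\le\ell$ on nonnegative variables. We extend $b_\alpha$ to $[0,\infty]$-valued variables by the same integral, and we define
\begin{equation}\label{R}
Y_\lambda(t)=|\epsilon|\int_0^te^{-\lambda s}\Phi(s)\dd s,\qquad R(\lambda)=b_\alpha(Y_\lambda(\infty))=\lim_{t\uparrow\infty}b_\alpha(Y_\lambda(t)).
\end{equation}
The function $R$ is nonincreasing and does not depend on the initial data. We call $\alpha$ \emph{top-heavy} if $\alpha((p_1,1))>0$.

\subsection{Three lemmas}
The first and third lemmas are proved in the Appendix.

\begin{lemma}\label{dom}
\begin{itemize}
\item[(i)] $\E Y_\lambda(\infty)=|\epsilon|/K(\lambda)$ if $K(\lambda)>0$, and $\E Y_\lambda(\infty)=\infty$ otherwise.
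\item[(ii)] If $R(\lambda)<\infty$, there are $\eta>0$ and $\vartheta\in(0,1]$ such that $S=\sup_{t\ge0}e^{-(\lambda-\eta)t}\Phi(t)$ satisfies $\E S^\vartheta<\infty$. If $\alpha$ is top-heavy, one can take $\vartheta=1$.
\end{itemize}
\end{lemma}

The second lemma applies Pr\'ekopa's argument for the convexity of chance constraints \cite{Pr}. It rests on Borell's theorem \cite{Bo}: for Wiener measure, Borel sets with $(1-a)A_0+aA_1\subset A$ and $0<a<1$ satisfy $\P(A)\ge\P(A_0)^{1-a}\P(A_1)^a$.

\begin{lemma}\label{cvx}
For $0<s<t<\infty$, the distribution function of $Y_\lambda(t)$ is log-concave, and
\[
\zeta\mapsto\log b_\alpha\big(Y_\lambda(s)+e^\zeta(Y_\lambda(t)-Y_\lambda(s))\big)
\]
is convex on $\R$.
\end{lemma}
\begin{proof}
Call the variable in parentheses $A_\zeta$. By the series for $\Phi$, it is a positive mixture of exponentials of affine functions of $(Z,\zeta)$. By H\"older's inequality it is jointly log-convex, and in particular convex. Borell's theorem, applied to the sublevel sets of $A_0=Y_\lambda(t)$, gives the first claim.

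Next let $\zeta=(1-a)\zeta_0+a\zeta_1$ and $q_i=q_{A_{\zeta_i}}(p)$. The corresponding combination of the sets of paths $\{A_{\zeta_i}\le q_i\}$ lies in $\{A_\zeta\le q_0^{1-a}q_1^a\}$. That set therefore has probability at least $p$. So every quantile of $A_\zeta$ is log-convex in $\zeta$. By H\"older's inequality, so is their integral against $\alpha$.
\end{proof}

\begin{lemma}\label{stab}
Let $S\ge0$ satisfy $\E S^\vartheta<\infty$, where $\vartheta\in(0,1]$, and $\vartheta=1$ if $\alpha$ is top-heavy. There is a constant $C$ such that
\[
b_\alpha(A+\eps S)\le b_\alpha(A)+C\eps^{\vartheta/4}
\]
for all $\eps\in(0,1]$ and all $A$ with $0\le A\le S$ whose distribution function is log-concave.
\end{lemma}

\subsection{Growth of the benchmark}
\begin{theorem}\label{gr}
Let $\lambda\in\R$, with $\lambda>0$ in case {\rm(T)}.
\begin{itemize}
\item[(i)] If $R(\lambda)<1$, then $\beta_m(t)\le Ce^{\lambda't}$ for some $\lambda'<\lambda$ and all $t\ge0$.
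\item[(ii)] If $R(\lambda)\ge1$, there is a constant $C_0$, independent of $m$, such that $\inf_{t\ge0}e^{-\lambda t}\beta_m(t)>0$ whenever $X_0\ge C_0\ell$ a.s. In case {\rm(R)} this is no restriction on $m$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{ren} and homogeneity, for any $\lambda$ the function $u(t)=e^{-\lambda t}\beta_m(t)$ satisfies
\begin{equation}\label{nren}
\Big|u(t)-b_\alpha\Big(e^{-\lambda t}I(t)+\int_0^tu(t-s)\dd Y_\lambda(s)\Big)\Big|\le\ell e^{-\lambda t}.
\end{equation}

(i) Take $S,\eta,\vartheta$ from Lemma \ref{dom}. Consider $\lambda'\in(\lambda-\eta/2,\lambda)$, with $\lambda'>0$ in case (T). Let $\hat S=C(1+|X|)S$, which has a moment of order $\vartheta$ by independence. If $C$ is large, the bound $\Phi(s)\le Se^{(\lambda-\eta)s}$ gives, for all $t$ and all such $\lambda'$,
\[
Y_\lambda(t)\le\hat S,\qquad Y_{\lambda'}(t)\le Y_\lambda(t)+(\lambda-\lambda')\hat S,\qquad e^{-\lambda't}I(t)\le\hat S .
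\]
Let $\bar u=\sup_{t\le T}e^{-\lambda't}\beta_m(t)$, and put $\eps=\lambda-\lambda'+1/\bar u$. If $\eps\le1$, then \eqref{nren} at $\lambda'$ and Lemmas \ref{cvx} and \ref{stab} give
\[
\bar u\le\ell+\bar u\sup_{t\le T}b_\alpha\big(Y_\lambda(t)+\eps\hat S\big)\le\ell+\bar u\,\big[R(\lambda)+C\eps^{\vartheta/4}\big].
\]
Fix $\lambda'$ close to $\lambda$. If $\bar u$ exceeds a constant independent of $T$, the bracket is at most $(1+R(\lambda))/2$, and then $\bar u\le2\ell/(1-R(\lambda))$. Hence $\bar u$ is bounded uniformly in $T$.

\smallskip
(ii) \emph{Step 1: normalization.} If $R(\lambda)=1$, put $Y=Y_\lambda$. If $R(\lambda)>1$, choose $T$ with $R_T:=b_\alpha(Y_\lambda(T))>1$ and put $Y(t)=Y_\lambda(t\wedge T)/R_T$. In both cases ${\rm d}Y\le{\rm d}Y_\lambda$, $Y(\infty)<\infty$ a.s., and $b_\alpha(Y(\infty))=1$.

Moreover $1-b_\alpha(Y(t))$ decays exponentially. This is trivial in the second case. In the first, let $S'=|\epsilon|S/\eta$. Then $Y(t)\le S'$ and $Y(\infty)\le Y(t)+e^{-\eta t}S'$, so Lemma \ref{stab} applies.

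\emph{Step 2: dependence on the past.} By dominated convergence, choose a small $\Delta>0$ and a large $\zeta_0\ge1$ such that
\[
b_\alpha\big(Y(\Delta)+e^{-\zeta_0}Y(\infty)\big)\le\tfrac14,\qquad c_0:=b_\alpha\big(Y(2\Delta)-Y(\Delta)\big)>0 .
\]
Put $a_j=b_\alpha(Y(j\Delta))\le1$, and choose $j_0\ge2$ with $a_{j_0}\ge1/2$. For $j\ge j_0$ the function
\[
g_j(\zeta)=\log b_\alpha\big(Y(\Delta)+e^\zeta(Y(j\Delta)-Y(\Delta))\big)
\]
is convex by Lemma \ref{cvx}. It satisfies $g_j(0)=\log a_j$ and $g_j(0)-g_j(-\zeta_0)\ge\log2$. So $g_j(\zeta)\ge\log a_j+c_1\zeta$ for $\zeta\ge0$, where $c_1=(\log2)/\zeta_0\in(0,1)$. By homogeneity and monotonicity,
\begin{equation}\label{past}
b_\alpha\big(sY(\Delta)+Y(j\Delta)-Y(\Delta)\big)\ge\max\{a_js^{1-c_1},\,c_0\},\qquad0\le s\le1 .
\end{equation}

\emph{Step 3: the running minimum.} Let $u_j=\inf_{[0,j\Delta]}u$. Let $\eps_j=e^{-\lambda j\Delta}$ in case (T), and $\eps_j=0$ in case (R). We claim that if $j\ge j_0$, $u_j>0$ and $u_j\ge2\ell/c_0$, then
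\begin{equation}\label{rec}
s:=\frac{u_{j+1}}{u_j}\ge\Big(\frac{a_j}{1+\eps_j}\Big)^{1/c_1}.
\end{equation}
This is clear if $s=1$. If $s<1$, then $u_{j+1}$ is the infimum of $u$ over $(j\Delta,(j+1)\Delta]$. For $t$ in that interval, $u(t-v)\ge u_{j+1}$ when $v\le\Delta$, and $u(t-v)\ge u_j$ when $\Delta\le v\le j\Delta$. Hence \eqref{nren} and \eqref{past} yield
\[
s\ge\max\{a_js^{1-c_1},\,c_0\}-\tfrac12c_0\eps_j .
\]
As $\eps_j\le1$, this gives first $s\ge c_0/2$, and then $s(1+\eps_j)\ge a_js^{1-c_1}$. This proves \eqref{rec}.

By Step 1, the product $\Pi$ over $j\ge j_0$ of the right-hand sides of \eqref{rec} is positive. On $[0,j_0\Delta]$ we have
\[
\beta_m\ge b_\alpha\Big(X_0\min_{[0,j_0\Delta]}\cE\Big)-\ell .
\]
So if $X_0\ge C_0\ell$ with $C_0$ large, then $u_{j_0}>0$ and $\Pi u_{j_0}\ge2\ell/c_0$. By induction, \eqref{rec} holds for all $j\ge j_0$. Thus $\inf u\ge\Pi u_{j_0}>0$.
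\end{proof}

In case (R) it follows that, for every $m$,
\begin{equation}\label{rate}
\lim_{t\to\infty}\frac1t\log\beta_m(t)=\lambda^*:=\inf\{\lambda:R(\lambda)<1\}.
\end{equation}
The number $\lambda^*$ is finite. Indeed $R(\lambda)\le C\,\E Y_\lambda(\infty)\to0$ as $\lambda\to\infty$, and $R(\lambda)\ge e^{-\lambda}b_\alpha(|\epsilon|\int_1^2\Phi\dd s)$ for $\lambda<0$.

\section{The HJB equation and the optimal strategy}\label{s6}
In this section \eqref{H} holds for $\beta=\beta_m$. Put $f_\infty=(1+\delta k^{1/\gamma-1})\nu$ and
\begin{equation}\label{v}
\Gamma_\infty(w,x,m)=w+g_\infty x_0+\langle h_\infty,x_1\rangle-\epsilon g_\infty U(m),\qquad\tilde v=\frac{f_\infty^\gamma\,\Gamma_\infty^{1-\gamma}}{1-\gamma}.
\end{equation}

\subsection{The HJB equation}
The law of the population is not controlled. It enters the HJB equation through the generator of its flow,
\[
\mathcal Lv(w,x,m)=\lim_{t\downarrow0}\frac{v(w,x,m_t)-v(w,x,m)}t .
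\]
The adjoint of the delay operator (see \cite{BGP}) is
\[
\mathcal A^*(l_0,l_1)=\big((\epsilon+\mu_y)l_0+l_1(0),\ l_0\phi-l_1'\big),\qquad l_1\in W^{1,2}(-d,0),\ l_1(-d)=0 .
\]
With $b(m):=b(X_0)$, the HJB equation reads
\begin{equation}\label{HJB}
\begin{aligned}
(\rho+\delta)v={}&\mathcal Lv+\langle x,\mathcal A^*\partial_xv\rangle-\epsilon b(m)\partial_{x_0}v+(\bar rw+x_0)\partial_wv+\tfrac12x_0^2|\sigma_y|^2\partial^2_{x_0x_0}v\\
&+\sup_{c,B,\theta}\Big\{\mathfrak u(c,B)+(\theta\cdot\sigma\kappa-c-\delta B)\partial_wv+\tfrac12|\sigma^\top\theta|^2\partial^2_{ww}v+x_0\,\theta\cdot\sigma\sigma_y\,\partial^2_{wx_0}v\Big\}.
\end{aligned}
\end{equation}

\begin{proposition}
The function $\tilde v$ satisfies \eqref{HJB} at each $(w,x,m)$ such that $\Gamma_\infty>0$ and $\beta_m$ is continuous at $0$. The continuity requirement holds for every $m$ in case {\rm(L)}, and for every law $m_t$ with $t>0$ in all cases.
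\end{proposition}
\begin{proof}
The last assertion follows from \eqref{flow} and from Theorem \ref{wp} and its proof. By \eqref{flow}, $\mathcal LU=\bar rU-b(m)$. For $l=(g_\infty,h_\infty)$ we have $\mathcal A^*l=\bar rl-(1-g_\infty\sigma_y\cdot\kappa,0)$.

Write $\tilde v=v_0(\Gamma_\infty)$ and $\chi=\sigma^\top\theta+g_\infty x_0\sigma_y$. The right-hand side of \eqref{HJB} becomes
\[
\sup_{c,B,\chi}\Big\{\mathfrak u(c,B)+(\bar r\Gamma_\infty+\chi\cdot\kappa-c-\delta B)v_0'+\tfrac12|\chi|^2v_0''\Big\}
=\Gamma_\infty v_0'\Big[\bar r+\frac{|\kappa|^2}{2\gamma}+\frac{\gamma}{(1-\gamma)\nu}\Big].
\]
By the definition of $\nu$, this equals $(\rho+\delta)v_0$.
\end{proof}

We do not claim that $\tilde v$ is differentiable in $m$ in other directions, nor that \eqref{HJB} has no other solution. Neither fact is needed below.

\subsection{Verification}
We use the martingale method for Merton's problem (see \cite[Chapter 3]{KS}), which treats both ranges of $\gamma$ at once. For a strategy, let
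\[
\Gamma(t)=W(t)+HC(t)=\Gamma_\infty\big(W(t),(y(t),y(t+\cdot)),m_t\big).
\]

\begin{proposition}\label{ver}
If $\Gamma(0)>0$, then $V=\tilde v$, and the unique optimal strategy is
\begin{equation}\label{opt}
c=\frac{\Gamma}{f_\infty},\qquad B=k^{1/\gamma-1}\frac{\Gamma}{f_\infty},\qquad\theta=(\sigma^\top)^{-1}\Big(\frac{\Gamma}{\gamma}\kappa-g_\infty y\,\sigma_y\Big).
\end{equation}
If $\Gamma(0)=0$, then \eqref{opt}, with $\Gamma\equiv0$, is the only admissible strategy. If $\Gamma(0)<0$, no strategy is admissible.
\end{proposition}
\begin{proof}
The last claim is immediate. By \eqref{dL} and \eqref{HC},
\begin{equation}\label{dG}
{\rm d}\Gamma=(\bar r\Gamma-c-\delta B)\dd t+(\sigma^\top\theta+g_\infty y\sigma_y)\cdot({\rm d}Z+\kappa\dd t).
\end{equation}
So for an admissible strategy $\mathcal N=\xi\Gamma+\int_0^\cdot\xi(c+\delta B)\dd s$ is a nonnegative local martingale, hence a supermartingale. In particular
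\begin{equation}\label{bud}
\E\int_0^\infty\xi(c+\delta B)\dd t\le\Gamma(0).
\end{equation}
If $\Gamma(0)=0$, then $\mathcal N\equiv0$. This forces $c=B=\Gamma=0$, and \eqref{dG} determines $\theta$.

Let $\Gamma(0)>0$. Under \eqref{opt}, equation \eqref{dG} is linear, with the unique solution
\begin{equation}\label{Gs}
\Gamma^*(t)=\Gamma(0)\big(e^{(\rho+\delta)t}\xi(t)\big)^{-1/\gamma}>0 .
\end{equation}
So the resulting strategy $(c^*,B^*,\theta^*)$ is admissible. We have $c^*+\delta B^*=\Gamma^*/\nu$ and $\E[\xi(t)\Gamma^*(t)]=\Gamma(0)e^{-t/\nu}$, so it gives equality in \eqref{bud}.

With $\varpi=(f_\infty/\Gamma(0))^\gamma$, we have $e^{-(\rho+\delta)t}\nabla\mathfrak u(c^*,B^*)=\varpi\xi\,(1,\delta)$. By Euler's identity for homogeneous functions, this strategy yields $J=\varpi\Gamma(0)/(1-\gamma)=\tilde v$. For any admissible strategy, concavity gives
\[
e^{-(\rho+\delta)t}\big[\mathfrak u(c,B)-\mathfrak u(c^*,B^*)\big]\le\varpi\xi\big[(c-c^*)+\delta(B-B^*)\big].
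\]
By \eqref{bud}, $J\le\tilde v$. By strict concavity, equality requires $(c,B)=(c^*,B^*)$ a.e.

In that case $\mathcal N$ dominates the martingale $\E[\int_0^\infty\xi(c^*+\delta B^*)\dd s\,|\,\cF_t]$ and has the same initial value. So the two coincide, and $\Gamma=\Gamma^*$. Comparing diffusion terms in \eqref{dG} gives $\theta=\theta^*$ a.e.
\end{proof}

\section{Back to the original problem}\label{s7}
The model \eqref{intro} is the case of the following theorem in which $m$ is the Dirac mass at $x$.

\begin{theorem}\label{main}
Let Assumptions \ref{hb} and \ref{hg} hold. Then the income equation \eqref{mv} has a unique solution, and the following statements hold.
\begin{itemize}
\item[(a)] Suppose that \eqref{H} holds for $\beta_m$ and that $\Gamma_\infty(w,x,m)>0$. Then
\[
V(w,x,m)=\frac{f_\infty^\gamma}{1-\gamma}\Big(w+g_\infty x_0+\int_{-d}^0h_\infty(s)x_1(s)\dd s-\epsilon g_\infty\int_0^\infty e^{-\bar rt}\beta_m(t)\dd t\Big)^{1-\gamma}.
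\]
The unique optimal strategy is the feedback \eqref{opt}, and the optimal total wealth is \eqref{Gs}.
\item[(b)] In case {\rm(L)}, condition \eqref{H} holds if $\bar r>0$, $\widetilde K_1>0$ and $\widetilde K(\bar r)>L_b|\epsilon|$.
\item[(c)] In case {\rm(R)}, for any initial data, $HC(0)<\infty$ is equivalent to \eqref{H}, and both are equivalent to
\[
K_1>0\qquad\text{and}\qquad R(r+\delta)<1 .
\]
The benchmark grows at the exponential rate $\lambda^*$ given in \eqref{rate}.
\item[(d)] In case {\rm(T)} with $\bar r>0$, the human capital is finite for all initial data if and only if $K_1>0$ and $K_2>0$. In that case \eqref{H} holds for all initial data.
\end{itemize}
\end{theorem}
\begin{proof}
Well-posedness is Theorem \ref{wp}. Part (a) is Proposition \ref{ver}, and part (b) is Remark \ref{lip}. In cases (T) and (R), Theorem \ref{hc} shows that $HC(0)<\infty$ is equivalent to \eqref{H}. Parts (c) and (d) then follow from Theorem \ref{gr} with $\lambda=\bar r$. For (d), note that when $\alpha$ is Lebesgue measure, Lemma \ref{dom}(i) shows that $R(\bar r)<1$ is equivalent to $K(\bar r)>|\epsilon|$, that is, to $K_2>0$.
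\end{proof}

\begin{remark}[The mean]
Let $b$ be the mean, with coefficients of any sign, and let $\widetilde K_1,\widetilde K_2>0$. Then $\beta_m$ solves \eqref{lin} with $\epsilon=0$, $\sigma_y=0$ and history $\E X$. Theorem \ref{hc}, applied to that equation, gives \eqref{H} and
\[
U(m)=\frac{\E X_0+\langle G_{\bar r},\E X_1\rangle}{K_2}.
\]
When $m$ is the Dirac mass at $x$, part (a) is then \cite[Theorem 6.1]{DGZZ}.

The two cases in Assumption 2.5 of the arXiv version of \cite{DGZZ} appear to be interchanged. Since $\widetilde K_2-\widetilde K_1=\epsilon-\sigma_y\cdot\kappa$, the printed assumption imposes only the weaker of the two inequalities, whereas Section 3.5 there uses both. Part (c) shows that under \eqref{P} both are necessary.
\end{remark}

\begin{remark}[The median without delay]
Let $\phi=0$ in case {\rm(R)}, and put $a(\lambda)=1+2(\lambda-\epsilon-\mu_y)/|\sigma_y|^2$. Let $\mathsf G_a$ be a gamma variable with shape $a$ and unit scale. By Dufresne's identity \cite{Du},
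\[
Y_\lambda(\infty)\overset{\rm law}{=}\frac{2|\epsilon|}{|\sigma_y|^2\,\mathsf G_{a(\lambda)}}\qquad\text{if }a(\lambda)>0,
\]
and $Y_\lambda(\infty)=\infty$ a.s.\ otherwise. So for the median benchmark the human capital is finite exactly when
\[
K_1>0,\qquad a(\bar r)>0,\qquad\operatorname{median}(\mathsf G_{a(\bar r)})>2|\epsilon|/|\sigma_y|^2 .
\]
Chen and Rubin \cite{CR} proved that $a-1/3<\operatorname{median}(\mathsf G_a)<a$ for all $a>0$. At $a=a(\lambda^*)$ this median equals $2|\epsilon|/|\sigma_y|^2$. Hence, for every $\epsilon<0$,
\[
\mu_y-\tfrac12|\sigma_y|^2<\lambda^*<\mu_y-\tfrac13|\sigma_y|^2 .
\]
The mean benchmark grows at rate $\mu_y$. Thus, if $K_1>0$ and $\mu_y-\frac13|\sigma_y|^2\le r+\delta\le\mu_y$, the human capital is finite under the median and infinite under the mean.
\end{remark}

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{rep}]
By variation of constants, \eqref{lin} is equivalent to
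\[
y(t)=x_0\cE(t)+\int_0^t\cE(t,u)\Big[\psi_x(u)-\epsilon\beta(u)+\int_0^u\phi(v-u)y(v)\dd v\Big]{\rm d}u .
\]
For each path this is a Volterra equation, and its Neumann series is \eqref{voc}. Let $D=\max_{s\le t\le T}\cE(t,s)$. The $j$-th term of $\Phi(t,s)$ is bounded by $D^{j+1}(\|\phi\|_1(t-s))^j/j!$. This gives convergence, continuity and boundedness on bounded sets of paths.

If $\phi\ge0$, keeping only the term $j=0$ gives $\Phi(t,s)\ge\cE(t,s)$. Restricting the integrals in $\Phi(t)$ to $v_1>s$ gives $\Phi(t)\ge\Phi(t,s)\cE(s)$.

For the moments we may replace $\phi$ by $|\phi|$. By the last inequality it suffices to bound $\sup_{t\le T}\Phi(t)$. This process solves \eqref{lin} with $x=(1,0)$ and $\beta=0$, so the Burkholder and Gronwall inequalities apply.

Finally, fix $t$ and let $\hat Z(s)=Z(t)-Z(t-s)$, a Brownian motion on $[0,t]$. The substitution $(v_i,u_i)\mapsto(t-u_i,t-v_i)$ shows that $\Phi(t,t-s)$ is $\Phi(s)$ computed from $\hat Z$, for all $s\le t$ simultaneously. With \eqref{voc}, this gives \eqref{ren}.
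\end{proof}

\begin{proof}[Proof of Lemma \ref{dom}]
Let $M_\lambda=e^{-\lambda t}L_\lambda$, computed for $y=\Phi$ with zero past. By \eqref{dL},
\[
{\rm d}M_\lambda=e^{-\lambda t}\Phi(t)\big(-K(\lambda)\dd t+\sigma_y\cdot{\rm d}Z\big),\qquad M_\lambda(0)=1 .
\]
Also $e^{-\lambda t}\Phi(t)\le M_\lambda(t)$ and $\int_0^\infty M_\lambda\dd t\le CY_\lambda(\infty)$.

(i) We have $0\le\E M_\lambda(t)=1-K(\lambda)\E Y_\lambda(t)/|\epsilon|$. So $K(\lambda)>0$ implies $\E Y_\lambda(\infty)<\infty$. If this expectation is finite, then $\liminf_t\E M_\lambda(t)=0$, whence $K(\lambda)\E Y_\lambda(\infty)=|\epsilon|$.

(ii) Suppose first that $\alpha$ is top-heavy. Then $\E Y_\lambda(\infty)<\infty$, so $K(\lambda-2\eta)>0$ for some $\eta>0$. The process $M=M_{\lambda-2\eta}$ is a stochastic exponential with bounded coefficients and nonpositive drift. Doob's inequality gives $\E\sup_{[j,j+1]}M\le C\,\E M(j)\le C$. Hence $\E S\le C\sum_je^{-\eta j}<\infty$.

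In general, $R(\lambda)<\infty$ implies that $H=\{Y_\lambda(\infty)<\infty\}$ has positive probability. On $H$ the continuous local martingale $M_\lambda+K(\lambda)Y_\lambda/|\epsilon|$ is bounded below, so it converges a.s.\ there. Thus $M_\lambda$ converges on $H$, and its limit is $0$ because it is integrable in time. So $e^{-\lambda t}\Phi(t)\to0$ a.s.\ on $H$.

We now pass to exponential decay, in the spirit of the argument of \cite{BP} for random matrices. Let $\Psi(\cdot,s)$ solve \eqref{lin} for $t\ge s$, with $\beta=0$ and with value $1$ on $[s-d,s]$. For integers $0\le i<j$ put
\[
Q_{ij}=e^{-\lambda(j-i)d}\max_{(j-1)d\le t\le jd}\Psi(t,id).
\]
By positivity and linearity, $Q_{ij'}\le Q_{ij}Q_{jj'}$ for $i<j<j'$. The variable $Q_{ij}$ depends only on the increments of $Z$ on $[id,jd]$. It has all moments, and $Q_{ij}\ge e^{-\lambda(j-i)d}\cE(jd,id)$. So $\log Q_{ij}$ is a stationary ergodic subadditive process with finite time constant $\gamma_0=\inf_jj^{-1}\E\log Q_{0j}$. By Lemma \ref{rep},
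\[
\Phi(t)\le\Psi(t,0)\le\Phi(t)\Big(1+\|\phi\|_1\int_0^d\cE(s)^{-1}\dd s\Big).
\]
Hence $\log Q_{0j}\to-\infty$ a.s.\ on $H$.

We use two classical results.
\begin{itemize}
\item Kingman \cite{Ki}: such a process satisfies $j^{-1}\log Q_{0j}\to\gamma_0$ a.s. It is the sum of an additive stationary process and a nonnegative subadditive process with time constant $0$.
\item Kesten \cite{Ke}: the partial sums $\Sigma_j$ of a stationary sequence satisfy $\limsup_j\Sigma_j/j<0$ a.s.\ on $\{\Sigma_j\to-\infty\}$.
\end{itemize}
The additive part tends to $-\infty$ on $H$, and the nonnegative part is $o(j)$ a.s. Therefore $\gamma_0<0$.

Choose $j_1$ with $\E\log Q_{0j_1}<0$. Then $\E Q_{0j_1}^\vartheta<1$ for small $\vartheta>0$. Submultiplicativity and independence give $\E Q_{0j}^\vartheta\le Ce^{-c_2j}$ for some $c_2>0$. Finally $S^\vartheta\le C\sum_{j\ge1}e^{\vartheta\eta jd}Q_{0j}^\vartheta$, which is integrable for small $\eta$.
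\end{proof}

\begin{proof}[Proof of Lemma \ref{stab}]
Since $b_\alpha(A+\eps S)\le2b_\alpha(S)<\infty$, we may assume that $\eps_1=\eps^{\vartheta/4}$ is small. Fix $p_2\in(p_1,1)$, and put $s_2=q_S(p_2)$ and $c_3=\log(p_2/p_1)$. Then $\P(A\le s_2)\ge p_2$. For $p\le p_1$ and $a\in(0,1)$, log-concavity gives
\[
\P\big(A\le q_A(p)+as_2\big)\ge p^{1-a}p_2^a\ge p(1+c_3a).
\]
By Markov's inequality, $\P(\eps S>\eps_1)\le C\eps_1^2$. Take $a=C\eps_1/c_3$. For $\eps_1\le p\le p_1$ we get
\[
\P\big(A+\eps S\le q_A(p)+as_2+\eps_1\big)\ge p,
\]
so $q_{A+\eps S}(p)\le q_A(p)+C'\eps_1$.

The levels $p<\eps_1$ contribute at most $2s_2\,\alpha((0,\eps_1))\le C\eps_1$ to $b_\alpha(A+\eps S)-b_\alpha(A)$. The levels $p>p_1$ contribute nothing unless $\alpha$ is top-heavy, and then at most $C\eps\,\E S$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBGZ} S. Biagini, E. Biffis, F. Gozzi, M. Zanella, Wage rigidity and retirement in optimal portfolio choice, arXiv:2101.09732.
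\bibitem{BGZ} S. Biagini, F. Gozzi, M. Zanella, Robust portfolio choice with sticky wages, arXiv:2104.12010.
\bibitem{BGPZ} E. Biffis, B. Goldys, C. Prosdocimi, M. Zanella, A pricing formula for delayed claims: appreciating the past to value the future, arXiv:1505.04914.
\bibitem{BGP} E. Biffis, F. Gozzi, C. Prosdocimi, Optimal portfolio choice with path dependent labor income: the infinite horizon case, SIAM J. Control Optim. 58 (2020), 1906--1938.
\bibitem{Bo} C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974), 239--252.
\bibitem{BM} J.-P. Bouchaud, M. M\'ezard, Wealth condensation in a simple model of economy, Physica A 282 (2000), 536--545.
\bibitem{BP} P. Bougerol, N. Picard, Strict stationarity of generalized autoregressive processes, Ann. Probab. 20 (1992), 1714--1730.
\bibitem{CR} J. Chen, H. Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, Statist. Probab. Lett. 4 (1986), 281--283.
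\bibitem{CKL} D. Crisan, T. G. Kurtz, Y. Lee, Conditional distributions, exchangeable particle systems, and stochastic partial differential equations, Ann. Inst. H. Poincar\'e Probab. Statist. 50 (2014), 946--974.
\bibitem{DZ} J. Deng, H. Zhang, Strong well-posedness for one-dimensional quantile-dependent SDEs with H\"older-continuous diffusion, arXiv:2611.19222.
\bibitem{DGZZ} B. Djehiche, F. Gozzi, G. Zanco, M. Zanella, Optimal portfolio choice with path dependent benchmarked labor income: a mean field model, arXiv:2009.03922 (numbering follows the version of September 2020).
\bibitem{Du} D. Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, Scand. Actuar. J. (1990), 39--79.
\bibitem{DL} P. H. Dybvig, H. Liu, Lifetime consumption and investment: retirement and constrained borrowing, J. Econom. Theory 145 (2010), 885--907.
\bibitem{HKZ} Y. Hu, M. A. Kouritzin, J. Zheng, Nonlinear McKean--Vlasov diffusions under the weak H\"ormander condition with quantile-dependent coefficients, Potential Anal. 60 (2024), 1093--1119.
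\bibitem{KS} I. Karatzas, S. E. Shreve, Methods of Mathematical Finance, Springer, 1998.
\bibitem{Ke} H. Kesten, Sums of stationary sequences cannot grow slower than linearly, Proc. Amer. Math. Soc. 49 (1975), 205--211.
\bibitem{Ki} J. F. C. Kingman, The ergodic theory of subadditive stochastic processes, J. Roy. Statist. Soc. B 30 (1968), 499--510.
\bibitem{Ko} V. N. Kolokoltsov, Nonlinear diffusions and stable-like processes with coefficients depending on the median or VaR, Appl. Math. Optim. 68 (2013), 85--98.
\bibitem{Kr} M. A. Krasnosel'skii, Positive Solutions of Operator Equations, Noordhoff, 1964.
\bibitem{La} D. Lacker, On a strong form of propagation of chaos for McKean--Vlasov equations, Electron. Commun. Probab. 23 (2018), no. 45.
\bibitem{Pr} A. Pr\'ekopa, Logarithmic concave measures with application to stochastic programming, Acta Sci. Math. (Szeged) 32 (1971), 301--316.
\end{thebibliography}

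\end{document}
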